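# How Long Does a Colored Digraphon Determine Approximate Equilibria? Worst-Case Horizons on Sampled Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored digraphon mean field games produce approximate equilibria for a large network without using the network itself, but the guarantee is for a fixed horizon. We ask how fast the horizon $T$ may grow with the number of agents $N$ for any method that knows the digraphon and not the sampled graph. We consider finite games with time-dependent Lipschitz data, and let each agent draw a local Markov policy from a private lottery. Expected regret $O(T/N^{1/4})$ per stage is then always attainable, for any number of colors and without stability assumptions. The exponent $1/4$ is optimal. For every small $\eta>0$ and $T\ge N^\eta$, we construct games in which every such method has regret $\Omega(\min\{1,T^{1-\eta}/N^{1/4}\})$. These games use one smooth digraphon and state and action spaces depending only on $\eta$, while their schedules depend on $N$ and $T$. If all transition probabilities are at least a small constant, the optimal worst-case regret is instead of order $\min\{1,\sqrt{T/N}\}$ for $T\ge6\log N$.

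## I. Introduction

Mean field games [1], [2] replace a large population by a distribution, and their solutions give approximate equilibria of finite games [3]. Graphon mean field games bring this principle to dense networks [4]. Fabian, Cui and Koeppl [5] extended it to weighted, directed and time-varying interactions through colored digraphon mean field games (CDMFGs). Their approximation theorem produces policies that are *oblivious*: they depend on the digraphon and the agents' labels, but not on the realized edges. This theorem, like the related results [6], [7], fixes the horizon before the population grows.

For the mean field policy, little more is possible in general. Yardim, Goldman and He [8] prove an error bound that is exponential in the horizon. They also give a game on the complete graph in which this policy fails after $O(\log N)$ steps. Delattre, Giacomin and Luçon [9] meet the same time scale for diffusions on random graphs. Longer times have been reached under stability or contraction assumptions [10], [11]. In the Kuramoto model, noise and frozen disorder become visible after polynomial times [12], [13].

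A failure of the mean field policy does not show that the digraphon carries too little information. Indeed, the authors of [8] remark that a different policy should work in their example. We therefore ask when *every* oblivious profile must fail. To our knowledge, this question has not been answered for games on sampled networks.

We measure regret per stage and prove four results for time-dependent Lipschitz games: i) some oblivious profile of lotteries has expected regret $O(T/N^{1/4})$; ii) under a noise floor, this improves to $O(\sqrt{T/N})$; iii) without a noise floor, the exponent $1/4$ cannot be increased, even with four colors and bounded state and action spaces; and iv) with a noise floor, the rate $\sqrt{T/N}$ is optimal up to constants for $6\log N\le T\le N$. The upper bounds assert existence and do not supply an efficient algorithm. The lower bounds are worst-case statements about games whose time schedules depend on $N$ and $T$.

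The exponent $1/4$ has two sources. The payoff of a fixed policy varies with the graph by at most about $(T/\sqrt N)^{1/2}$. A deviating agent chooses among $e^{O(T)}$ policies, which can add a factor $\sqrt T$. Our main construction shows that an agent with bounded memory and no influence on anyone else can realize almost all of both factors.

## II. Sampled Colored Digraphs

A $k$-digraphon is a tuple $\mathbf W=(W^1,\dots,W^k)$ of measurable maps $[0,1]^2\to[0,1]$ that sum to one. Agent $i\in[N]$ has label $\alpha_i=i/N$. The sampled graph $G$ gives each ordered pair $ij$, including loops, color $h$ with probability $W^h(\alpha_i,\alpha_j)$, independently. Our upper bounds use only this independence, so they hold for any known labels. An edge is *at* $i$ if $i$ is one of its endpoints.

Call $f(G)$ *$v$-subgaussian* if $\mathbb E e^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2v/2}$ for all real $\lambda$. We use the following standard facts [14], none of which needs independence between the functions. A function with values in $[-1,1]$ is $1$-subgaussian. An average of $v$-subgaussian functions is $v$-subgaussian, and a sum of two is $4v$-subgaussian. For $M$ such functions,

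$$\mathbb E\max_{j\le M}(f_j-\mathbb Ef_j)\le\sqrt{2v\log M}.\tag{1}$$

We need two further inequalities.

*Entropy method* [14, Theorem 6.7]. Let $D_ef(G)$ be the largest absolute change of $f$ caused by recoloring edge $e$ of $G$. If $\sum_eD_ef(G)^2\le v$ for every $G$, then $f$ is $Cv$-subgaussian for an absolute constant $C$.

*Finner's inequality* [15]. Suppose that $g_j\ge0$ depends only on the edges in $S_j$, and that the weights $w_j\ge0$ satisfy $\sum_{j:e\in S_j}w_j\le1$ for every $e$. Then

$$\mathbb E\prod_jg_j^{w_j}\le\prod_j(\mathbb Eg_j)^{w_j}.\tag{2}$$

## III. Finite Agent Model

We follow the model of [5] and allow its data to depend on time, which covers the adaptive examples of that paper. The state space $\mathcal X$ and action space $\mathcal U$ are finite. The neighborhood $\mathbb G^i_t$ consists of the $2k$ measures

$$\mathbb G^i_{t,h,\mathrm{out}}=\frac1N\sum_{j:\,G_{ij}=h}\delta_{X^j_t},\qquad \mathbb G^i_{t,h,\mathrm{in}}=\frac1N\sum_{j:\,G_{ji}=h}\delta_{X^j_t}.$$

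Its outgoing and incoming parts each have total mass one. We equip such tuples with the $\ell_1$ norm. Recoloring one edge at $i$, or changing one agent's state, changes $\mathbb G^i_t$ by at most $4/N$.

Initial states are independent with law $\mu_0$. Given local Markov policies $\pi^i\in\Pi$, the agents move independently according to

$$U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\qquad X^i_{t+1}\sim P_t(\cdot\mid X^i_t,U^i_t,\mathbb G^i_t).$$

Agent $i$ receives the payoff per stage

$$J_i(G;\boldsymbol\pi)=\frac1T\,\mathbb E\Big[\sum_{t<T}r_t(X^i_t,U^i_t,\mathbb G^i_t)\,\Big|\,G\Big].$$

**Assumption 1.** We have $|r_t|\le1$. Both $r_t$ and $P_t$ are $L$-Lipschitz in the neighborhood, with the $\ell_1$ norm on probability vectors.

The next condition is imposed only where stated.

**Assumption 2 (noise floor).** Every transition probability is at least $\gamma\in(0,1/2]$.

**Definition 1.** An *oblivious profile* $\boldsymbol\nu=(\nu^1,\dots,\nu^N)$ consists of probability distributions on $\Pi$. They may depend on the game, $\mathbf W$, $N$ and $T$, but not on $G$. Each agent independently draws its policy from $\nu^i$ before play, and payoffs are averaged over the draws. The *regret* of agent $i$ is

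$$\operatorname{Reg}_i(G)=\max_{\pi\in\Pi}J_i(G;\pi,\boldsymbol\nu^{-i})-J_i(G;\boldsymbol\nu)\in[0,2].$$

The profile is an *$(\varepsilon,p)$-equilibrium* on $G$ if at least $\lfloor(1-p)N\rfloor$ agents have regret at most $\varepsilon$.

Without lotteries, this is an $(\varepsilon T,p)$-Markov-Nash equilibrium in the sense of [5]. The discretized mean field policy of [5] is an oblivious profile.

In Section V and its supporting proofs, constants $c,C>0$ depend only on $L$, $|\mathcal X|$, $|\mathcal U|$ and, under Assumption 2, on $\gamma$. They never depend on $N$, $T$, $k$ or $\mathbf W$.

## IV. Graph-Averaged Game

Let $\Pi_0$ be the set of the $|\mathcal U|^{|\mathcal X|T}$ deterministic policies. The *graph-averaged game* has strategy sets $\Pi_0$ and payoffs $\bar J_i=\mathbb E_GJ_i$.

**Lemma 1.** There is an oblivious profile $\boldsymbol\nu$ such that, for every $i$,

$$\mathbb E\operatorname{Reg}_i\le\mathbb E\max_{\pi\in\Pi_0}\big(J_i(G;\pi,\boldsymbol\nu^{-i})-\bar J_i(\pi,\boldsymbol\nu^{-i})\big).\tag{3}$$

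*Proof.* Take a mixed equilibrium of the finite graph-averaged game [16]. Every policy in $\Pi$ is a lottery over $\Pi_0$, obtained by drawing an action for each time and state in advance. The maximum in Definition 1 is therefore attained in $\Pi_0$. Now use $\bar J_i(\pi,\boldsymbol\nu^{-i})\le\bar J_i(\boldsymbol\nu)$. ∎

## V. Approximation via Oblivious Profiles

To bound (3), we control how the law of the dynamics depends on the graph. This does not require the dynamics to follow a deterministic limit.

A *network chain* is a Markov chain $X_0,\dots,X_T$ on $\mathcal X^N$ whose initial law does not depend on $G$. Given $X_t=x$, its coordinates move independently with laws $p_{t,i}(G,x)$. The law $p_{t,i}$ depends on $G$ only through the edges at $i$. Recoloring one such edge changes it by at most $4L/N$.

A *$\kappa$-observable* is a function $F(G,X_0,\dots,X_T)\in[-1,1]$ that depends on its first argument only through the edges at one fixed agent. Recoloring one such edge changes it by at most $\kappa/N$.

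**Lemma 2.** For a network chain and a $\kappa$-observable, $f(G)=\mathbb E[F\mid G]$ is $C(T/\sqrt N+\kappa^2/N)$-subgaussian. If all transition probabilities are at least $\gamma$, it is $C(T+\kappa^2)/N$-subgaussian.

The proof is in the Appendix.

**Theorem 1.** Under Assumption 1, the profile of Lemma 1 satisfies

$$\mathbb E\operatorname{Reg}_i\le C\,\frac{T}{N^{1/4}}\qquad\text{for every }i.$$

*Proof.* Under fixed deterministic policies, the states form a network chain and the average reward of agent $i$ is a $4L$-observable. Average over the other agents' lotteries. By Lemma 2, each $J_i(G;\pi,\boldsymbol\nu^{-i})$ is $CT/\sqrt N$-subgaussian. Since $\log|\Pi_0|\le CT$, the claim follows from (1) and (3). ∎

A noise floor reduces the dependence on the graph. It also makes agents forget, which removes the factor $\sqrt T$ caused by the choice of policy.

**Theorem 2.** Under Assumptions 1 and 2, the profile of Lemma 1 satisfies

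$$\mathbb E\operatorname{Reg}_i\le C\sqrt{T/N}\qquad\text{for every }i.$$

*Proof.* Fix $i$ and a state $x_*$. Modify the dynamics so that all other agents compute their neighborhoods as if agent $i$ were in state $x_*$. Each affected transition law changes by at most $4L/N$, which costs relative entropy at most $(4L/N)^2/\gamma$. By the chain rule and Pinsker's inequality, the payoff of $i$ changes by at most $C\sqrt{T/N}$, uniformly in the graph and the policies. It suffices to bound (3) for the modified payoffs.

The process $X^{-i}$ is now autonomous. For agent $i$, write

$$P_t=\gamma\delta_{x_*}+(1-\gamma)P'_t,$$

where $P'_t$ is $2L$-Lipschitz. Thus independent coins reset its state. Its *age* at time $t$ is the number of transitions since the last reset, or $t$ if there has been none. The age equals $j$ with a probability $w_{t,j}\le(1-\gamma)^j$ that depends on neither the graph nor the policies. The modified payoff is

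$$\frac1T\sum_{t<T}\sum_{j\le t}w_{t,j}\,f_{t,j}(G;\pi),$$

where $f_{t,j}$ is the expected reward at time $t$ given age $j$.

The function $f_{t,j}$ depends on $\pi$ only through $\pi_{t-j},\dots,\pi_t$. Given the path of $X^{-i}$, the corresponding conditional reward involves $j$ transitions under $P'$ and one reward. It is therefore an $8L(j+1)$-observable. By Lemma 2, $f_{t,j}$ is $CT(j+1)^2/N$-subgaussian.

There are at most $|\mathcal U|^{|\mathcal X|(j+1)}$ distinct functions $f_{t,j}(\cdot;\pi)$ with $\pi\in\Pi_0$. Applying (1) for each $t$ and $j$ bounds (3) by

$$C\sqrt{T/N}\,\sum_{j\ge0}(1-\gamma)^j(j+1)^{3/2}.$$

The series converges. ∎

## VI. Examples

We now show that Theorems 1 and 2 cannot be substantially improved. In both examples, an agent's actions have no effect on the other agents.

### A. Guessing a hidden sign

The colors are pairs $(a,b)\in\{-1,1\}\times\{0,1\}$, with

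$$W^{(a,1)}(\beta,\alpha)=\frac\alpha2,\qquad W^{(a,0)}(\beta,\alpha)=\frac{1-\alpha}2.\tag{4}$$

The population will repeatedly display many signs, each multiplied by one hidden sign. Each undisguised sign has a small bias determined by the graph. An agent who knows these biases can guess the hidden sign by a vote. The next lemma lets it conduct the vote with bounded memory.

For odd $s\ge3$, place signs at the leaves of the complete $s$-ary tree of depth $D$. Take the majority at every inner node, and let $\operatorname{Maj}$ be the value at the root. We use $\operatorname{sgn}0=0$.

**Lemma 3.** There is an absolute constant $c_0>0$ such that the following hold.

(a) $\operatorname{Maj}$ is computed by a program whose finite memory set $\Omega$, initial memory and output map $\operatorname{out}:\Omega\to\{-1,0,1\}$ depend only on $s$. The program reads a fixed sequence of $(4s)^D$ leaves. Each update depends only on the position in this sequence, the memory and the sign read. For every $j\le D$, the sequence splits into $(4s)^j$ consecutive blocks, each lying below one node of depth $j$.

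(b) Suppose that $c_0\sqrt s\ge1$ and that the leaf signs are independent with means at least $\rho\ge0$. Then $\mathbb E\operatorname{Maj}\ge\min\{c_0,(c_0\sqrt s)^D\rho\}$.

(c) Let $g$ be the majority of $M$ independent fair signs, with ties resolved to $1$. Let $S$ be the sum of a fixed set of $m$ of them. Then $\mathbb E[g\operatorname{sgn}S]\ge c_0\sqrt{m/M}$.

Part (a) adapts the reversible programs of Barrington [17], Ben-Or and Cleve [18], Cleve [19], and Buhrman et al. [20]. Parts (b) and (c) are standard majority estimates. The Appendix proves all three.

**Theorem 3.** For every $\eta\in(0,1/4]$, there are finite sets $\mathcal X,\mathcal U$ and a constant $c>0$ with the following property. For all sufficiently large $N$ and all $T\ge N^\eta$, some game on the digraphon (4) satisfies Assumption 1 with $L=6$ and has

$$\mathbb E\operatorname{Reg}_i\ge c\min\Big\{1,\frac{T^{1-\eta}}{N^{1/4}}\Big\}$$

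for every oblivious profile and every agent $i$.

*Proof.* Constants in this proof depend only on $\eta$.

*a) Parameters.* Fix an integer $n$ and an odd integer $s$ such that

$$\frac1n+\frac{\log4}{\log s}\le\frac\eta2,\qquad c_0\sqrt s\ge s^{(1-\eta)/2}.$$

Set $\tau=\lfloor\min\{T/4,N^{1/(4-4\eta)}\}\rfloor$. Let $D$ be the largest multiple of $n$ with $R:=s^D\le\tau^{1-\eta}$. Put $q=s^{D/n}$ and $Q=2q$. Then

$$cN^\eta\le\tau\le N^{1/3},\qquad c\,\tau^{1-\eta}\le R=q^n\le\tau^{1-\eta}\le N^{1/4}.$$

Index the leaves by $v\in\{0,\dots,q-1\}^n$. The first $D/n$ branchings below the root determine $v_n$, the next $D/n$ determine $v_{n-1}$, and so on. Associate with $v$ the point

$$\vartheta_v=\frac14+\sum_{\ell=1}^nv_\ell Q^{-\ell}\in[1/4,3/4].$$

Considering the first differing digit shows that

$$v_\ell\ne v'_\ell\quad\Longrightarrow\quad|\vartheta_v-\vartheta_{v'}|\ge Q^{-\ell}/2.\tag{5}$$

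Write $(a_{ji},b_{ji})$ for the color of $ji$, and define

$$d_i=\frac1N\sum_ja_{ji},\qquad\theta_i=\frac1N\sum_jb_{ji}.$$

The $a_{ji}$ are independent fair signs, independent of all the $b_{ji}$. With $\Delta=Q^{-n}/16$, the sets $I_v=\{i:|\theta_i-\vartheta_v|<2\Delta\}$ are disjoint.

*b) States and routines.* A state consists of flags $f_0,\dots,f_n\in\{0,1\}$, a record $z\in\{-1,0,1\}$, a display $y\in\{-1,0,1\}$, and a memory $\omega\in\Omega$. The memory starts at its initial value and all other components start at zero. The action space is $\Omega$. Components stay unchanged unless stated otherwise.

A *test* of a flag uses a set $A\subset[0,1]$ and a width $w$. Every agent first sets the flag to $1$. In each of the next $\lceil4w^{-1}\log N\rceil$ steps, agent $i$ clears it with probability $(\operatorname{dist}(\theta_i,A)-w)_+$. Agents within distance $w$ keep the flag. With probability at least $1-N^{-3}$, all agents at distance at least $2w$ lose it. We then say that the test succeeds.

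A *broadcast* uses a common seed $x\in[-1,1]$. Each agent independently sets $y=\operatorname{sgn}x$ with probability $|x|$, and $y=0$ otherwise. This step is repeated $\lceil\log_2N\rceil$ times, with $x$ replaced by three times the current mean display, clipped to $[-1,1]$.

Suppose that the seed satisfies $N|x|\ge\log^2N$. By Chernoff bounds, at least $\frac12\log^2N$ displays become nonzero. Their number then at least doubles or reaches $N$ at each repetition. Thus, with probability at least $1-N^{-3}$, the broadcast succeeds: all agents finally display $\operatorname{sgn}x$.

*c) The game.* There are four phases. During the first three, every step also replaces each agent's memory by its action.

1. Test $f_0$ with the set of all $\vartheta_v$ and width $\Delta$.
2. For $\tau$ steps, an agent with $z=0$ sets $z=\operatorname{sgn}d_i$ with probability $|d_i|$.
3. Go through the leaf sequence of Lemma 3(a). For the current leaf $v$, do the following.
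   - For every digit $\ell$ that differs from the previous leaf, test $f_\ell$ with the set $\{\vartheta_{v'}:v'_\ell=v_\ell\}$ and width $Q^{-\ell}/8$. For the first leaf, test every digit.
   - Let $S_*$ be the sum of the records of agents with $f_0=0$. Let $S$ be the sum of the records of agents with all flags equal to $1$. Broadcast the seed $\operatorname{sgn}(S_*S)\min\{|S_*|,|S|\}/N$, and then wait one step.
4. Freeze all memories and broadcast $S_*/N$. At every later time, pay the reward $\operatorname{out}(\omega)\,y\,\mathbf 1\{z=0\}$.

All earlier rewards are zero.

The quantities $d_i$, $\theta_i$, $S_*/N$, $S/N$ and the mean display are linear functions of the incoming neighborhood, with coefficients in $[-1,1]$. The seed in phase 3 is $1$-Lipschitz in each of $S_*/N$ and $S/N$. At most one component is updated randomly in each step. Assumption 1 therefore holds with $L=6$.

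By Lemma 3(a), digit $\ell$ is tested at most $4^Dq^{n-\ell+1}$ times. Each such test takes $O(q^\ell\log N)$ steps, so the slow tests are also the rare ones. All tests, broadcasts and waiting steps together take

$$O(4^DqR\log N)=O(R^{1+\eta/2}\log N)=o(\tau)$$

steps. Hence the reward is paid at least $T/2$ times.

*d) Oblivious policies earn zero.* Flags, records and displays do not depend on actions. Negating all $a_{ji}$ preserves the law of $G$. Under the natural coupling, it negates all records and the displays produced in phase 4. It preserves the flags and all earlier displays, since the seed in phase 3 is unchanged when both sums are negated.

If agent $i$ ends with $z=0$, its record was zero throughout. This symmetry then preserves everything it observed before its memory was frozen, while negating its final display. Consequently $\mathbb E_GJ_i=0$ for every oblivious profile.

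*e) A profitable deviation.* Let $e_j=\operatorname{sgn}d_j$ if $d_j\ne0$, and let $e_j=a_{1j}$ otherwise. Let $g_v$ be the majority of $(e_j)_{j\in I_v}$, with ties resolved to $1$. These signs are functions of $G$.

Agent $i$ runs the program of Lemma 3(a) in its memory. At the waiting step for leaf $v$, it reads the sign $g_vy$, with any convention if $y=0$. At other times it preserves its memory. For each $G$, this is a local Markov policy.

Write $z_j$ for the final records. Condition on all the $b_{j'j}$, the flags $f_0$ after phase 1, and all $|z_j|$. The $e_j$ remain independent fair signs, and $z_j=e_j|z_j|$. Define

$$S_v=\sum_{j\in I_v:\,f_0^j=1}z_j.$$

Call the conditioning data *good* if the first test succeeds, every $|I_v|\le CN/R$, and each of $S_v$ and $S_*$ has at least $c\tau\sqrt N/R$ nonzero terms.

The data are good with probability $1-O(N^{-2})$. Indeed, Hoeffding's inequality gives $|\theta_j-j/N|\le N^{-1/3}=o(\Delta)$ for all $j$, with superpolynomially small failure probability. Then $|I_v|\le5\Delta N$, and at least $\Delta N$ members of $I_v$ keep $f_0$. If the test succeeds, at least $N/6$ agents lose $f_0$. The $|z_j|$ are independent of these data and of one another, and

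$$c\,\tau/\sqrt N\le\mathbb P(z_j\ne0)=\mathbb E\big[1-(1-|d_j|)^\tau\big]\le\tau/\sqrt N.$$

Chernoff bounds give the required numbers of nonzero terms.

Set $\chi_v=g_v\operatorname{sgn}S_v$, using an independent fair sign if $S_v=0$. Given good data, the $\chi_v$ are independent. By Lemma 3(c), their means are at least $c\tau^{1/2}N^{-1/4}$. Lemma 3(b) yields

$$\mathbb E[\operatorname{Maj}(\chi)\mid\text{data}]\ge\min\big\{c_0,\ cR^{(1-\eta)/2}\tau^{1/2}N^{-1/4}\big\}\ge c\,\tau^{1-\eta}N^{-1/4}.\tag{6}$$

The event $\{z_i=0\}$ is determined by the data and has probability $1-o(1)$.

A sum of $m$ fair signs takes each value with probability $O(m^{-1/2})$. Given good data, the probability that some $|S_v|$ or $|S_*|$ is below $\log^2N$ is therefore at most

$$C\,\frac{R^{3/2}\log^2N}{\tau^{1/2}N^{1/4}}=o\big(\tau^{1-\eta}N^{-1/4}\big).\tag{7}$$

The remaining failures of tests and broadcasts have total probability $O(N^{-2})$.

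Suppose that none of these failures occurs. By (5), the flags for leaf $v$ select exactly the members of $I_v$ with $f_0=1$, so $S=S_v$. The program reads $\operatorname{sgn}(S_*)\chi_v$. Since $\operatorname{Maj}$ is odd, it outputs $\operatorname{sgn}(S_*)\operatorname{Maj}(\chi)$. The final display is $\operatorname{sgn}S_*$, so every paid reward equals $\operatorname{Maj}(\chi)\mathbf 1\{z_i=0\}$.

By (6) and (7), the deviation has expected payoff at least $c\tau^{1-\eta}N^{-1/4}$. Together with part d), this proves the theorem. ∎

### B. Noisy opinion formation

Take two colors $a_{ji}\in\{-1,1\}$, each with probability $1/2$. Let $\mathcal X=\{-1,0,1\}$, $\mathcal U=\{-1,1\}$ and $\mu_0=\delta_0$. Put

$$m_t=\frac1N\sum_jX^j_t,\qquad d_i=\frac1N\sum_ja_{ji}.$$

The reward is $U^i_tm_t$. Write $[x]$ for $x$ clipped to $[-1/4,1/4]$. Regardless of its action, agent $i$ moves to

- the state $0$, with probability $1/2$;
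- a random sign of mean $4[\lambda_tm_t]$, with probability $1/4$;
- a random sign of mean $w_td_i$, with probability $1/8$;
- a fair sign, with probability $1/8$.

Let $\tau=\lfloor\min\{T/3,c_1N\}\rfloor$ for a small absolute constant $c_1$. The coefficients have period $3\tau$. We use $(\lambda_t,w_t)=(0,1)$ for the first step, $(1,1)$ for the next $\tau-1$ steps, and $(2,0)$ for the remaining $2\tau$ steps. Assumptions 1 and 2 hold with $L=3$ and $\gamma=1/16$.

**Theorem 4.** There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and all $T\ge6\log N$, this game has

$$\mathbb E\operatorname{Reg}_i\ge c\min\{1,\sqrt{T/N}\}$$

for every oblivious profile and every agent $i$.

*Proof.* Put $\sigma=\sqrt{\tau/N}$ and $Z=\sum_id_i$, so that $\mathbb EZ^2=1$. Fix $t\in[2\tau,3\tau)$ and let $M(G)=\mathbb E[m_t\mid G]$. We first show that $\mathbb E|M|\ge c\sigma$.

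*a) The outcome follows the early noise.* Define

$$\xi_{s,i}=X^i_{s+1}-\mathbb E[X^i_{s+1}\mid G,X_s],\qquad B_s=\frac1N\sum_{s'<s}\sum_i\xi_{s',i},\qquad B=B_\tau.$$

The conditional variances of the $\xi_{s,i}$ lie in $[1/3,1/2]$. Thus $\sigma^2/3\le\mathbb EB^2\le\sigma^2/2$. Azuma's inequality gives $\mathbb EB^4\le C\sigma^4$, and Hölder's inequality then gives $\mathbb E|B|\ge c_2\sigma$ for an absolute constant $c_2$.

With probability $1-O(\sigma)$, we have $|Z|\le\sigma^{-1/2}$ and $\max_{s\le\tau}|B_s|\le1/8$. On this event no clipping occurs before time $\tau$, and $m_s=B_s+sZ/(8N)$ for $s\le\tau$. In particular, $|m_\tau-B|\le\sigma^{3/2}$.

During the remaining steps, if $m_s\ge x>0$, Hoeffding's inequality gives

$$m_{s+1}\ge\min\{3x/2,1/5\}$$

except with probability $\exp(-N\min\{x/2,1/20\}^2/2)$. The symmetric statement holds for negative values. We have $\tau\ge\log_{3/2}\sqrt N$. Hence, for $K\ge1$, the condition $|m_\tau|\ge K/\sqrt N$ implies $\operatorname{sgn}(m_\tau)m_t\ge1/5$, except with probability $Ce^{-cK^2}+Ne^{-cN}$.

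Set $\zeta=c_2/24$ and $K=\zeta\sqrt\tau/2$, which tends to infinity. For small $c_1$ and large $N$, outside an event of probability $\zeta^2$, the inequality $|B|\ge\zeta\sigma$ implies $m_tB\ge|B|/5$. By Cauchy–Schwarz,

$$\mathbb E[m_tB]\ge\tfrac15\mathbb E|B|-\tfrac65\cdot2\zeta\sigma\ge c_2\sigma/10.\tag{8}$$

*b) The outcome follows the graph.* We compare influences, as in Russo's formula [21]. Generate each move from independent variables: a choice of branch, a uniform threshold, and a uniform index $j_{s,i}\in[N]$. For $s<\tau$, the third branch copies $a_{j_{s,i}\,i}$. All other signs are generated from the threshold. Then $m_t$ is nondecreasing in every earlier state and every edge sign.

Let $I_{s,i}\ge0$ be the increase in $m_t$ when $X^i_{s+1}$ is forced to be $1$ instead of $-1$. It does not depend on the variables attached to $(s,i)$. Conditioning on $G$ and all other variables gives $\mathbb E[m_t\xi_{s,i}]\le\mathbb EI_{s,i}$. Thus

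$$N\,\mathbb E[m_tB]\le\sum_{s<\tau}\sum_i\mathbb EI_{s,i}.\tag{9}$$

Next, $2\mathbb E[m_ta_{ji}]$ is the expected increase in $m_t$ when $a_{ji}$ changes from $-1$ to $1$. This increase is nonnegative. It equals $I_{s,i}$ if move $(s,i)$ uses the third branch and $s$ is the only time before $\tau$ with $j_{s,i}=j$. Given all other variables, $j_{s,i}$ differs from the other early indices of agent $i$ with probability at least $1-\tau/N\ge1/2$. Summing over edges gives

$$N\,\mathbb E[m_tZ]\ge\frac1{32}\sum_{s<\tau}\sum_i\mathbb EI_{s,i}.$$

With (8) and (9), this yields $\mathbb E[MZ]\ge c\sigma$, and hence $\mathbb EM^2\ge c\sigma^2$. By symmetry, $\mathbb EM=0$. Lemma 2 with horizon $3\tau$ gives $\mathbb EM^4\le C\sigma^4$. Hölder's inequality now gives $\mathbb E|M|\ge c\sigma$.

*c) Regret.* Given $G$, the event $\{X^i_t=0\}$ has probability $1/2$ and is independent of the other states at time $t$. Therefore

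$$H(G):=\mathbb E[m_t\mathbf 1\{X^i_t=0\}\mid G]=M(G)/2+O(1/N).$$

Symmetry gives $\mathbb EH=0$, so an oblivious action in state $0$ earns zero on average. Replacing it by a sign that maximizes $uH(G)$ gains $\mathbb E|H|\ge c\sigma$ and changes no other reward.

The first step of each period erases the previous configuration. The argument therefore applies to the last third of every complete period. These intervals contain at least $T/6$ times. ∎

The four theorems give the following horizon thresholds.

**Corollary 1.** Consider games satisfying Assumption 1 with fixed $L$, $|\mathcal X|$ and $|\mathcal U|$.

(a) Suppose that $T=o(N^{1/4})$, or that $T=o(N)$ and Assumption 2 holds with fixed $\gamma$. Then there are oblivious profiles that, for all $\varepsilon,p>0$, are $(\varepsilon,p)$-equilibria with probability tending to one.

(b) Take the games of Theorem 3 with $T\ge N^{1/(4-4\eta)}$, or those of Theorem 4 with $T\ge N$. For some $c>0$ and all large $N$, every oblivious profile fails to be a $(c,c)$-equilibrium with probability at least $c$.

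*Proof.* Part (a) is Markov's inequality for the average regret over agents. For (b), the average regret of a $(c,c)$-equilibrium is at most $3c+2/N$. A failure probability below $c$ would bound its expectation by $5c+2/N$. For small $c$, this contradicts Theorem 3 or 4. ∎

## VII. Conclusion

With lotteries over local policies, a colored digraphon determines approximate equilibria well beyond the logarithmic horizon of the mean field policy. For time-dependent Lipschitz games, the critical horizon exponent is $1/4$, and under a noise floor it is $1$. Beyond these horizons, no refinement of CDMFGs that ignores the realized edges can give a guarantee uniform over the respective class.

Three questions remain open. We do not know whether a single time-homogeneous game can approach the exponent $1/4$, whether the upper bounds hold without lotteries, or whether profiles attaining them can be learned efficiently.

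## References

[1] M. Huang, R. P. Malhamé, P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, 2006.

[2] J.-M. Lasry, P.-L. Lions, "Mean field games," *Jpn. J. Math.*, 2007.

[3] N. Saldi, T. Başar, M. Raginsky, "Markov–Nash equilibria in mean-field games with discounted cost," *SIAM J. Control Optim.*, 2018.

[4] K. Cui, H. Koeppl, "Learning graphon mean field games and approximate Nash equilibria," *ICLR*, 2022.

[5] C. Fabian, K. Cui, H. Koeppl, "Mean field games on weighted and directed graphs via colored digraphons," arXiv:2209.03887.

[6] D. Lacker, A. Soret, "A label-state formulation of stochastic graphon games and approximate equilibria on large networks," *Math. Oper. Res.*, 2023.

[7] H. Amini, Z. Cao, G. Dayanıklı, M. Laurière, K. Shao, A. Sulem, "Extended graphon mean-field games in discrete time," arXiv:2609.04737.

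[8] B. Yardim, A. Goldman, N. He, "When is mean-field reinforcement learning tractable and relevant?" *AAMAS*, 2024.

[9] S. Delattre, G. Giacomin, E. Luçon, "A note on dynamical models on random graphs and Fokker–Planck equations," arXiv:1607.05224.

[10] F. Coppini, "Long time dynamics for interacting oscillators on graphs," arXiv:1908.01520.

[11] P. Le Bris, C. Poquet, "A note on uniform in time mean-field limit in graphs," arXiv:2211.11519.

[12] L. Bertini, G. Giacomin, C. Poquet, "Synchronization and random long time dynamics for mean-field plane rotators," *Probab. Theory Relat. Fields*, 2014.

[13] E. Luçon, C. Poquet, "Long time dynamics and disorder-induced traveling waves in the stochastic Kuramoto model," *Ann. Inst. H. Poincaré Probab. Statist.*, 2017.

[14] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[15] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, 1992.

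[16] J. Nash, "Non-cooperative games," *Ann. of Math.*, 1951.

[17] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.*, 1989.

[18] M. Ben-Or, R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, 1992.

[19] R. Cleve, "Towards optimal simulations of formulas by bounded-width programs," *Comput. Complexity*, 1991.

[20] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman, "Computing with a full memory: catalytic space," *STOC*, 2014.

[21] L. Russo, "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, 1981.

[22] O. Schramm, J. E. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Ann. of Math.*, 2010.

## Appendix

The next lemma uses the fact that disjoint edges perturb the path law in almost orthogonal directions.

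**Lemma 4.** Suppose that recoloring one edge changes each $\sqrt{p_{t,i}(G,x)}$ by at most $\sqrt\theta$ in Euclidean norm, where $NT\theta\le1$. Suppose also that the chain has all properties of a network chain except possibly the bound $4L/N$. Then, for a $\kappa$-observable $F$, the function $f(G)=\mathbb E[F\mid G]$ is $C(NT\theta+\kappa^2/N)$-subgaussian.

*Proof.* Fix $G$. For each edge $e$, choose a recoloring $G^e$ attaining $D_ef(G)$. Holding the first argument of $F$ at $G$ causes an error of at most $\kappa/N$ on at most $2N$ edges. These errors contribute $O(\kappa^2/N)$ to the sum of squares. We may thus regard $F$ as a function of the path.

Write $\mathbb E$ and $\mathbb E^e$ for path expectations under $G$ and $G^e$. Write $\mathbb E_t$ for conditioning on the past under $G$. Define

$$a^e_t=\prod_{i\in e}\left(\frac{p_{t,i}(G^e,X_t)(X^i_{t+1})}{p_{t,i}(G,X_t)(X^i_{t+1})}\right)^{1/2},\qquad Z^e_t=\prod_{s<t}a^e_s,$$

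where the first product is over distinct endpoints. Then $1-\theta\le\mathbb E_ta^e_t\le1$ and $\mathbb E_t(a^e_t)^2\le1$. With $h=T\theta$, it follows that $\mathbb E(Z^e_t)^2\le1$ and $\mathbb EZ^e_T\ge1-h$.

The absolutely continuous part of the path law under $G^e$ has density $(Z^e_T)^2$. Its singular part has mass $1-\mathbb E(Z^e_T)^2$. Using $Z^2-1=2(Z-1)+(Z-1)^2$ gives

$$|\mathbb E^eF-\mathbb EF|\le2|\mathbb E[F(Z^e_T-1)]|+2(1-\mathbb EZ^e_T).$$

Let $M^e=\sum_{t<T}Z^e_t(a^e_t-\mathbb E_ta^e_t)$. The difference $M^e-(Z^e_T-1)$ is nonnegative and has mean at most $h$. Also, the conditional variance of $a^e_t$ is at most $2\theta$. Hence

$$|\mathbb E^eF-\mathbb EF|\le2|\mathbb E[FM^e]|+4h,\qquad\mathbb E(M^e)^2\le2h.$$

Each edge meets fewer than $4N$ others. We can therefore partition the edges into at most $4N$ classes of vertex-disjoint edges. Within one class the $M^e$ are orthogonal, because different agents move conditionally independently. Bessel's inequality gives

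$$\sum_{e\text{ in the class}}|\mathbb E^eF-\mathbb EF|^2\le16h+32Nh^2\le48h.$$

Sum over the classes and apply the entropy method. ∎

*Proof of Lemma 2.* If all transition probabilities are at least $\gamma$, take $\theta=4L^2/(\gamma N^2)$ in Lemma 4. When $NT\theta>1$, the claim follows instead from $|f|\le1$.

For the general case, we split each transition into a regular part and a rarely used remainder. The treatment of the remainder is in the spirit of the revealment method [22]. Since $|f|\le1$, we may assume that $T/\sqrt N$ is smaller than a suitable constant. Set $\epsilon=N^{-1/2}$ and $\delta=|\mathcal X|\epsilon\le1/2$.

For $x\ge0$, the function $g(x)=x/\sqrt{x+\epsilon}$ satisfies

$$x-\epsilon\le g(x)^2\le x,\qquad0\le g'(x)\le\epsilon^{-1/2}.$$

Apply it coordinatewise to a probability vector $p$. Then $\|g(p)\|_2^2\in[1-\delta,1]$. The probability vector $p^\circ=g(p)^2/\|g(p)\|_2^2$ therefore satisfies $(1-\delta)p^\circ\le p$. Write

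$$p=(1-\delta)p^\circ+\delta p^\bullet,$$

where $p^\bullet$ is a probability vector. For any two probability vectors $p,\tilde p$,

$$\big\|\sqrt{p^\circ}-\sqrt{\tilde p^\circ}\big\|_2^2\le8\epsilon^{-1}\|p-\tilde p\|_1^2.\tag{10}$$

Attach an independent coin to every pair $(t,i)$. With probability $\delta$ the move uses $p^\bullet_{t,i}$, and otherwise it uses $p^\circ_{t,i}$. For a coin outcome $\omega$, let $f_\omega(G)$ be the conditional expectation of $F$. Let $S_\omega$ consist of the edges at agents that use $p^\bullet$ at least once. Each edge belongs to $S_\omega$ with probability at most $\rho:=2T\delta$. With $\bar f_\omega=\mathbb E_G[f_\omega\mid G_{S_\omega}]$, we have

$$f=\mathbb E_\omega[f_\omega-\bar f_\omega]+\mathbb E_\omega\bar f_\omega.\tag{11}$$

Fix $\omega$ and the colors on $S_\omega$. Every remaining edge affects only kernels of type $p^\circ$. By (10), Lemma 4 applies to these edges with $\theta=CN^{-3/2}$. Thus $f_\omega-\bar f_\omega$ is conditionally centered and $C(T/\sqrt N+\kappa^2/N)$-subgaussian. The same bound holds unconditionally, and hence for the first term of (11).

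For the second term, apply (2) with

$$w_\omega=\mathbb P(\omega)/\rho,\qquad g_\omega=\exp\big(\lambda\rho(\bar f_\omega-\mathbb E_G\bar f_\omega)\big).$$

Since $|\bar f_\omega|\le1$, we have $\mathbb E_Gg_\omega\le e^{\lambda^2\rho^2/2}$. The weights sum to $1/\rho$, so the second term is $\rho$-subgaussian. Adding the two terms finishes the proof. ∎

*Proof of Lemma 3.* (a) Let $A=\mathbb Z/(2s+1)\mathbb Z$. Let $\varphi(x)$ be the sign of the representative of $x$ in $\{-s,\dots,s\}$. The memory consists of two registers in $A$ and a table $\Theta:A\to A$, all initially zero.

We show by induction that, for every node, either register can be increased or decreased by the node's value. The program doing so leaves everything else unchanged, whatever the initial memory. At a leaf this takes one read.

At an inner node, call the target register $r$ and the other register $r'$. Let $\Sigma$ be the sum of the children's values. Calling each child once gives programs $\mathrm{Add}^\pm$ that add $\pm\Sigma$ to $r'$. Let $E^\pm$ add $\pm\varphi(r'-x)$ to $\Theta(x)$ for every $x\in A$. Execute

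$$r\leftarrow r-\Theta(r');\quad\mathrm{Add}^+;\ E^+;\ \mathrm{Add}^-;\quad r\leftarrow r+\Theta(r');\quad\mathrm{Add}^+;\ E^-;\ \mathrm{Add}^-.$$

The first triple restores $r'$ and increases $\Theta(r')$ by $\varphi(\Sigma)$. Thus $r$ gains $\varphi(\Sigma)$, which is the node's value. The second triple restores the table. Reversing the signs in the two updates of $r$ gives subtraction.

Each call makes $4s$ calls to children, which gives the length and the block structure. Operations without a read can be merged with an adjacent read. The output is $\varphi$ of the root's target register.

For (b) and (c), let $S'$ be a sum of at most $M$ independent fair signs. For an integer $b\ge0$, symmetry and the central binomial estimates give

$$\mathbb E\operatorname{sgn}(b+S')=\mathbb P(-b<S'\le b)\ge c\min\{1,b/\sqrt M\}.\tag{12}$$

(b) By monotonicity, we may assume that all means equal $\rho$. Generate each sign by setting it to $1$ with probability $\rho$ and drawing it fairly otherwise. By (12), a majority of $s$ such signs has mean at least $c\,\mathbb E\min\{1,Y\}$, where $Y=\operatorname{Bin}(s,\rho)/\sqrt s$.

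If $\rho\sqrt s\le1$, then $\mathbb EY^2\le2\mathbb EY$. Since $\min\{1,y\}\ge y-y^2/4$, this gives $\mathbb E\min\{1,Y\}\ge\rho\sqrt s/2$. By monotonicity, the majority has mean at least $c_0\min\{1,\rho\sqrt s\}$ for every $\rho$. Iterate over the $D$ levels.

(c) Let $S'$ be the sum of the remaining signs. By symmetry, ties contribute zero and

$$\mathbb E[g\operatorname{sgn}S]=\mathbb E\operatorname{sgn}(|S|+S').$$

The Paley–Zygmund inequality gives $\mathbb P(|S|\ge\sqrt m/2)\ge3/16$. Apply (12), decreasing $c_0$ if necessary. ∎
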